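# The price of adaptation in estimating a fractional derivative under an arbitrary weight

Claude

*Autonomous unpublished manuscript*

**Abstract.** The derivative of order $-1/2$ of a signal in Gaussian white noise of level $\varepsilon$ is estimated under squared loss integrated against a given probability measure $\mu$. The signal lies in a Sobolev ellipsoid of known radius, with smoothness in a compact interval. For every $\mu$ we find the minimax risk up to $O(\varepsilon^2)$. We then bound the additional risk caused by not knowing the smoothness. If $\mu$ has no atoms and its concentration function satisfies a mild condition, this price is governed, with the exact constant in the exponent, by the Chernoff bound for overfitting by Mallows' criterion. Exact adaptation is possible if and only if $\mu$ has no atoms. For the average error at $N$ equispaced points, the price drops to $O(\varepsilon^2)$ at the threshold $N\sim 2\log\log(1/\varepsilon)/(1-\log 2)$.

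## 1 Introduction

Let the data be
$$X_k=\theta_k+\varepsilon\xi_k,\qquad k=\pm1,\pm2,\dots,$$
with independent standard Gaussian $\xi_k$ and known $\varepsilon\in(0,1/2]$. The function to be recovered, on the circle $\mathbb T=\mathbb R/\mathbb Z$, is
$$f(x)=\sum_{k\ge1}k^{-1/2}(\theta_k\cos2\pi kx+\theta_{-k}\sin2\pi kx).\tag{1}$$
If $\theta_k$ are the trigonometric coefficients of a signal $g$, then $f$ is $g^{(-1/2)}$ up to a constant factor and a rotation of each pair $(\theta_k,\theta_{-k})$. Such rotations preserve both the noise and the ellipsoids
$$\Theta_\beta=\Big\{\theta:\ \sum_k|k|^{2\beta}\theta_k^2\le P\Big\}.$$
The radius $P$ is fixed. Of the smoothness we know only that $\beta\in\mathcal B=[\beta_-,\beta_+]$, where $0<\beta_-<\beta_+<\infty$.

The interest in this derivative comes from the Wicksell problem, whose solution involves the ratio $g^{(-1/2)}(x)/g^{(-1/2)}(0)$ (Golubev and Levit 1998). The derivative is therefore needed both on an interval and at one point. For the interval, Golubev and Enikeeva (2001) found the minimax risk to second order. Enikeeva (2004) showed that unbiased risk estimation attains its leading term without knowledge of $\beta$, and she left the point for later work.

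These two problems are the extreme members of one family. Given a probability measure $\mu$ on $\mathbb T$, take the loss
$$\|\hat f-f\|^2=\int(\hat f-f)^2\,d\mu .$$
Lebesgue measure gives the first problem, and the unit mass at $0$ gives the functional $\sum_{k\ge1}\theta_k/\sqrt k$. We ask how far $\mu$ must be spread out before adaptation becomes free, and what it costs on the way.

Very little spreading is needed. If the largest mass of a short arc is $\omega$, the price is $\varepsilon^2\log(1/\varepsilon)$ times a factor exponentially small in $1/\omega$, up to $O(\varepsilon^2)$. Our main result identifies the exponent for small $\omega$, subject to one explicit error term. The factor 2 of unbiased risk estimation turns out to be the best possible for any method.

Section 2 describes the estimator and states the results. The lemmas are collected in Section 3, and the theorems are proved in Section 4.

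## 2 Adaptive estimation

Put $L=\log(1/\varepsilon)$. Unless stated otherwise, the positive constants $c,C$ depend only on $\mathcal B$ and $P$. In particular they do not depend on $\mu$, which may vary with $\varepsilon$. The minimax risk and the *price of adaptation* are
$$R_\varepsilon(\beta)=\inf_{\hat f}\sup_{\Theta_\beta}\mathbf E_\theta\|\hat f-f\|^2,\qquad 
\Delta_\varepsilon=\varepsilon^{-2}\inf_{\hat f}\sup_{\beta\in\mathcal B}\Big[\sup_{\Theta_\beta}\mathbf E_\theta\|\hat f-f\|^2-R_\varepsilon(\beta)\Big].$$

We begin with known $\beta$. Let $\mathcal D_j$ consist of the $2^j$ half-open dyadic arcs of level $j\ge0$. Write $j(I)$ for the level of $I$, and $I_j(x)$ for the arc of $\mathcal D_j$ containing $x$. Set
$$q_I=\varepsilon^{-2}\mu(I)|I|^{2\beta},\qquad J_\beta(x)=\#\{j:\ q_{I_j(x)}>1\},\qquad \Lambda(\beta)=\log2\int J_\beta\,d\mu .$$
Thus $2^{J_\beta(x)}$ is a local bandwidth.

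Let $\psi_I$ be the periodized Meyer wavelets, and let $\Psi_I$ be the image of $\psi_I$ under the map $g\mapsto f$. In this basis the data are $X_I=\vartheta_I+\varepsilon\xi_I$ with independent standard Gaussian $\xi_I$, and $f=\sum\vartheta_I\Psi_I$. For $I,I'\in\mathcal D_j$, let $\rho(I,I')$ be one plus $2^j$ times the distance between their left endpoints. Define
$$\bar q_I=\max_{I'\in\mathcal D_{j(I)}}\frac{q_{I'}}{\rho(I,I')^{2}},\qquad j_0=\Big\lfloor\frac{\log_2\varepsilon^{-2}}{2\beta_++1}\Big\rfloor,\qquad A_\beta=\{I:\ \bar q_I>1\text{ or }j(I)<j_0\}.$$
The finite sets $A_\beta$ grow as $\beta$ decreases. Our projection estimators are $\hat f_\beta=\sum_{I\in A_\beta}X_I\Psi_I$.

**Theorem 1.** *For every $\mu$ and every $\beta\in\mathcal B$,*
$$\varepsilon^2(\Lambda(\beta)-C)\le R_\varepsilon(\beta)\le\sup_{\Theta_\beta}\mathbf E_\theta\|\hat f_\beta-f\|^2\le\varepsilon^2(\Lambda(\beta)+C).$$

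Now let $\beta'<\beta$ belong to $\mathcal B$. The noise in $\hat f_{\beta'}-\hat f_\beta$ is $\varepsilon Z$, where
$$Z=\sum_{I\in A_{\beta'}\setminus A_\beta}\xi_I\Psi_I .$$
Let $K$ be the covariance operator of $Z$ in $L_2(\mu)$. Denote its trace by $v=v(\beta,\beta')$ and its norm by $\lambda$.

Mallows' criterion prefers the larger estimator when $\|\hat f_{\beta'}-\hat f_\beta\|^2>2\varepsilon^2v$. If the additional coefficients vanish, it overfits on the event $\|Z\|^2>2v$. The Chernoff bound for this event is $e^{-\mathcal E}$, where
$$\mathcal E=\mathcal E(\beta,\beta')=\sup_{0\le t<1/(2\lambda)}\Big\{2tv+\tfrac12\log\det(1-2tK)\Big\}.$$
Such an error raises the variance by $\varepsilon^2v$. We therefore put
$$\Pi_\varepsilon(s)=\sup_{\beta'<\beta}\,v(\beta,\beta')\,e^{-s\mathcal E(\beta,\beta')},$$
where pairs with $v=0$ contribute zero. Let $\omega(r)$ be the largest $\mu$-mass of a closed arc of length $r$, and put $\omega_\varepsilon=\omega(\varepsilon^{2/(2\beta_++1)})$.

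The adaptive estimator has parameters $\tau<2$, $p>1$, and integers $D\ge3$, $M\ge2$. For $0\le i\le M$ let
$$\beta_i=\beta_+-i(\beta_+-\beta_-)/M,\qquad Y_i=\hat f_{\beta_i}/\varepsilon,\qquad v_{ik}=v(\beta_i,\beta_k),\quad v_{ii}=0.$$
Let $d(l)$ be the largest power of 2 dividing $l$, with $d(0)=\infty$. An integer interval $[l,r]\subset[0,M]$ with $l<r$ is *active at $i$* if
$$0\le l-i\le r-l\le D\,d(l).$$
For $i<M$ define
$$T_i=\max_{[l,r]\text{ active at }i}\frac{\|Y_r-Y_l\|^2}{\tau v_{lr}},\qquad a_i=\min\Big\{1,\ \max_{i'\le i}T_{i'}^{-p}\Big\},$$
and set
$$\hat f=\varepsilon\Big(Y_M-\sum_{i<M}a_i(Y_{i+1}-Y_i)\Big).\tag{2}$$
All increments after the first index with $T_i\le1$ are discarded, and the earlier ones are shrunk. Our main result is

**Theorem 2.** *For each $\delta\in(0,1)$ there are positive $\omega_0,c,C$, depending only on $\delta,\mathcal B,P$, such that whenever $\omega_\varepsilon\le\omega_0$,*
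$$c\,\Pi_\varepsilon(1+\delta)-C\ \le\ \Delta_\varepsilon\ \le\ C+C\,\Pi_\varepsilon(1-\delta)+CL\,e^{-1/(\delta\omega_\varepsilon)}.\tag{3}$$
*The upper bound is achieved by (2) with suitable parameters.*

The next bounds are coarser, but need no assumption on $\mu$.

**Theorem 3.** *For every $\mu$,*
$$cL\exp\Big(-\frac{C}{\omega(\varepsilon^{1/\beta_-})}\Big)-C\ \le\ \Delta_\varepsilon\ \le\ C+CL\exp\Big(-\frac c{\omega_\varepsilon}\Big).$$
*The lower bound holds even if only $\beta_-$ and $\beta_+$ are used in the definition of $\Delta_\varepsilon$.*

The proofs are in Section 4. In Remarks 1–3 the measure $\mu$ is fixed and $\varepsilon\to0$.

**Remark 1.** Always $R_\varepsilon(\beta)\asymp\varepsilon^2L$. If $-j^{-1}\log_2\mu(I_j(x))\to\dim(x)$ for $\mu$-almost every $x$, then
$$R_\varepsilon(\beta)\sim\varepsilon^2\log\varepsilon^{-2}\int\frac{d\mu(x)}{2\beta+\dim(x)} .$$

*Proof.* We have $J_\beta\le CL$, and $\Lambda(\beta)\ge j_0\log2-C$ by (5) and Lemma 1(c). Under the stated condition, $J_\beta(x)\log 2/\log\varepsilon^{-2}\to1/(2\beta+\dim(x))$, and dominated convergence applies. □

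**Remark 2.** One estimator is asymptotically minimax on every $\Theta_\beta$, $\beta>0$, if and only if $\mu$ has no atoms. With an atom, this fails already for any two values of $\beta$. Moreover, $\Delta_\varepsilon$ is bounded if $\omega(r)\log\log(1/r)\to0$ as $r\to0$, and unbounded if the upper limit of this product is infinite.

*Proof.* An atom keeps $\omega$ away from zero, so Theorem 3 gives a price of at least $cL-C$ for any two classes. Without atoms $\omega(r)\to0$, so $\Delta_\varepsilon=o(L)$ on each interval $[1/k,k]$. Let $k$ increase slowly enough as $\varepsilon\to0$. The last two claims follow from Theorem 3, because $\log\log\varepsilon^{-b}=\log L+O(1)$ for fixed $b>0$. □

**Remark 3.** Suppose that $\mu$ has no atoms, and that either $\omega(r)\log\log(1/r)$ or $\omega(\sqrt r)/\omega(r)$ stays bounded as $r\to0$. Then the last term of (3) can be deleted for small $\varepsilon$. The two bounds then agree up to constants and an arbitrarily small relative change of the exponent.

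*Proof.* Since $\Pi_\varepsilon(1-\delta)$ increases with $\delta$, we may take $\delta$ small. In the first case the last term is then bounded. In the second case $\omega_\varepsilon=O(\omega(\varepsilon^{1/\beta_-}))$, so the last term is $o(1+\Delta_\varepsilon)$ by Theorem 3. □

**Remark 4.** Let $\mu$ be uniform on $N=\lfloor\gamma\log L\rfloor$ equispaced points, with $\gamma>0$ fixed, and put $\gamma_*=2/(1-\log2)\approx6.52$. Then, as $\varepsilon\to0$,
$$\Delta_\varepsilon=L^{1-\gamma/\gamma_*+o(1)}\quad\text{if }\gamma<\gamma_*,\qquad\Delta_\varepsilon=O(1)\quad\text{if }\gamma>\gamma_*.$$

*Proof.* For small $\varepsilon$ we have $\omega_\varepsilon=1/N$, and an arc of level $j\ge j_0$ contains at most one atom. The operator $NK$ is the $N\times N$ matrix with entries $\sum_{I\in A_{\beta'}\setminus A_\beta}\Psi_I(x)\Psi_I(x')$, where $x,x'$ are atoms.

At every atom $\bar q_{I_j(x)}=\varepsilon^{-2}4^{-\beta j}/N$ for $j\ge j_0$. By (5) and (9), the diagonal entries differ from each other by $O(1)$, so they equal $v+O(1)$. By (4), the other entries are $O(N^24^{-j_0})$. Hence $\lambda\le(v+C)/N$, and Lemma 4(a) gives
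$$\frac N{\gamma_*}\cdot\frac v{v+C}\le\mathcal E\le\frac N{\gamma_*}.$$
By Lemma 3 the largest value of $v$ is of order $L$. Apply (3) and let $\delta\to0$. □

The closest earlier work between pointwise and global risk is that of Cai and Low (2005). They study adaptive rates for the function itself when the error is averaged over a shrinking interval. The cost of pointwise adaptation goes back to Lepski (1990) and Brown and Low (1996); see also Tsybakov (1998) and Golubev (2004). Bickel (1983) treated the related problem of minimax estimation subject to doing well at a point. For losses diagonal in the Fourier basis, unbiased risk estimation (Mallows 1973) was analysed by Cavalier, Golubev, Picard, and Tsybakov (2002). For Lebesgue measure, the expansion of Golubev and Enikeeva (2001) is finer than Theorem 1, while Theorem 3 gives a price $O(1)$ where the inequality of Enikeeva (2004) gives $O(\sqrt L)$.

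Several tools are borrowed. The arcs with $q_I>1$ form a tree of the kind used by Birman and Solomyak (1967), and the $\Psi_I$ are vaguelettes (Donoho 1995). The estimator (2) combines Lepski's comparisons with the shrinkage of Stein (1981). The lower bound in Theorem 3 uses the argument of Brown and Low.

## 3 Auxiliary tools

When a point $x$ is fixed, we write $\rho_I=\rho(I,I_{j(I)}(x))$, $q_j=q_{I_j(x)}$ and $\bar q_j=\bar q_{I_j(x)}$. Sums of $\rho_I^{-3/2}$ over one level are bounded.

We take a Meyer wavelet with smooth Fourier transform (Meyer 1992). The $\psi_I$ form an orthonormal basis of the functions of mean zero, and those of level $j$ have frequencies $2^j/3\le|k|\le2^{j+2}/3$. Each $\Psi_I$ is the periodization of a translate of $\Psi(2^j\cdot)$, for one Schwartz function $\Psi$. Consequently
$$|\Psi_I(x)|\le C\rho_I^{-4},\qquad\sum_I|I|^{-2\beta}\vartheta_I^2\asymp\sum_k|k|^{2\beta}\theta_k^2,\tag{4}$$
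and
$$\sum_{j(I)<J}\Psi_I(x)^2=J\log2+O(1).\tag{5}$$
Indeed, the sum in (5) is the squared norm of $g\mapsto f(x)$ on the span of these wavelets. That span lies between the mean-zero trigonometric polynomials of degrees $2^J/3$ and $2^{J+1}/3$, and on degree $n$ the squared norm is $\sum_{k\le n}1/k$.

Passing to parent arcs does not decrease mass and does not increase $\rho$. Thus $q_{j+1}\le4^{-\beta}q_j$ and $\bar q_{j+1}\le4^{-\beta}\bar q_j$, which gives
$$\sum_j\min(q_j,q_j^{-1})^{1/4}+\sum_j\min(\bar q_j,\bar q_j^{-1})\le C,\qquad\sum_{I:\,q_I>1}\mu(I)q_I^{-1/4}\le C.\tag{6}$$
The second bound follows by integrating the first. Put $V(\beta)=\sum_{I\in A_\beta}\|\Psi_I\|^2$.

**Lemma 1.** *For $\beta\in\mathcal B$ and $\theta\in\Theta_\beta$:*

(a) $\varepsilon^2\sum_{I\in A_\beta}|I|^{-2\beta}\max(1,\bar q_I)^{3/4}\le C$;

(b) $\big\|\sum_{I\notin A_\beta}|\vartheta_I\Psi_I|\big\|\le C\varepsilon$;

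(c) $V(\beta)\le\Lambda(\beta)+C$.

*Proof.* (a) If $\bar q_I>1$, the maximum defining it is attained at an arc with $q_{I'}>1$. So $\bar q_I^{3/4}\le\sum_{q_{I'}>1}q_{I'}^{3/4}\rho(I,I')^{-3/2}$, where $I'$ has the level of $I$. Sum over $I$, and use $\varepsilon^2|I'|^{-2\beta}=\mu(I')/q_{I'}$ and (6). The remaining arcs contribute at most $\varepsilon^2\sum_{j<j_0}2^{(2\beta+1)j}\le C$.

(b) If $I\notin A_\beta$ has level $j$, then $q_j\le\rho_I^2$, so $q_j\le\rho_I^4\min(q_j,q_j^{-1})$. By (4) and the Cauchy–Schwarz inequality, for $\mu$-almost every $x$,
$$\Big(\sum_{I\notin A_\beta}|\vartheta_I\Psi_I(x)|\Big)^2\le C\sum_I\frac{\vartheta_I^2|I|^{-2\beta}\rho_I^{-2}}{\mu(I_{j(I)}(x))}\cdot\varepsilon^2\sum_{I\notin A_\beta}q_{j(I)}\rho_I^{-6}.$$
The second sum is bounded by (6). The integral of the first is at most $C\sum\vartheta_I^2|I|^{-2\beta}\le C$.

(c) By (5), the levels below $J_\beta(x)$ contribute at most $\Lambda(\beta)+C$ to $\int\sum_{A_\beta}\Psi_I^2\,d\mu$. The set $\{J_\beta\le j\}$ is a union of arcs of $\mathcal D_j$, each of mass at most $\varepsilon^24^{\beta j}$. Hence $\int_{\{J_\beta\le j(I)\}}\Psi_I^2\,d\mu\le C\varepsilon^2|I|^{-2\beta}$, and (a) completes the proof. □

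**Lemma 2.** *There is a prior $\pi_\beta$ on $\frac12\Theta_\beta$, involving only the $\vartheta_I$ with $\bar q_I>1$, whose Bayes risk is at least $\varepsilon^2(\Lambda(\beta)-C)$. Also $V(\beta)\ge\Lambda(\beta)-C$.*

*Proof.* For $\bar q_I>1$, take independent $\vartheta_I$ with densities $s_I^{-1}\cos^2(\pi t/2s_I)$ on $[-s_I,s_I]$, where $s_I^2=c\varepsilon^2\bar q_I^{3/4}$. Set the other coefficients to zero. For small $c$, Lemma 1(a) shows that the prior lives on $\frac12\Theta_\beta$.

The Bayes risk is $\sum_Ib_I\|\Psi_I\|^2$, where $b_I\le\varepsilon^2$ is the Bayes risk of one coordinate. In particular it is at most $\varepsilon^2V(\beta)$. For $\bar q_I>1$, the van Trees inequality (Gill and Levit 1995) gives $b_I\ge(\varepsilon^{-2}+\pi^2s_I^{-2})^{-1}$. Thus $b_I\ge\varepsilon^2(1-C\bar q_I^{-3/4})$ for all $I$. Since $\bar q_I\ge q_{j(I)}\rho_I^{-2}$,
$$\varepsilon^{-2}\sum_Ib_I\Psi_I(x)^2\ge\sum_{j(I)<J_\beta(x)}\big(\Psi_I(x)^2-Cq_{j(I)}^{-3/4}\rho_I^{-6}\big)\ge J_\beta(x)\log2-C .$$
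Integration gives both claims. □

**Lemma 3.** *For $\beta'<\beta$ in $\mathcal B$,*
$$c(\beta-\beta')L-C\le v\le C(\beta-\beta')L+C,\tag{7}$$
$$\lambda\le C\omega_\varepsilon(1+v).\tag{8}$$

*Proof.* Let $E_s=\{J_{\beta'}\le J_\beta+s\}$ for integers $s\ge0$. For $x\in E_s$, the arc $I=I_{J_\beta(x)+s}(x)$ has mass at most $\varepsilon^2|I|^{-2\beta'}$. It lies $s+1$ levels below an arc $I'$ with $q_{I'}(\beta)>1$. Therefore
$$\mu(E_s)\le2^{(2\beta'+1)(s+1)}\sum_{q_{I'}(\beta)>1}\varepsilon^2|I'|^{-2\beta'}.$$
At levels $j\ge j_0$ the summand is at most $4^{-(\beta-\beta')j_0}\mu(I')/q_{I'}(\beta)$, and (6) applies. The levels below $j_0$ contribute at most $C\varepsilon^22^{(2\beta'+1)j_0}\le C4^{-(\beta-\beta')j_0}$. Thus $\mu(E_s)\le C2^{(2\beta_++1)s-2(\beta-\beta')j_0}$, and
$$\int(J_{\beta'}-J_\beta)\,d\mu=\sum_{s\ge0}(1-\mu(E_s))\ge\frac{2(\beta-\beta')j_0}{2\beta_++1}-C .$$
As $v=V(\beta')-V(\beta)$, Lemmas 1 and 2 give the left side of (7).

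Next put $\bar J_\beta(x)=\min\{j\ge j_0:\bar q_j\le1\}$. Suppose an arc $I$ of level $j$ belongs to exactly one of $A_\beta$ and $\{I:j(I)<\bar J_\beta(x)\}$. Then exactly one of $\bar q_I,\bar q_j$ exceeds 1. Submultiplicativity of $\rho$ gives $\rho_I^{-2}\le\bar q_I/\bar q_j\le\rho_I^2$, so $\rho_I^{-2}\le\min(\bar q_j,\bar q_j^{-1})$. By (4) and (6),
$$\sum_{I\in A_\beta\triangle\{I:\,j(I)<\bar J_\beta(x)\}}|\Psi_I(x)|\le C.\tag{9}$$
If $\bar J_\beta\le j<\bar J_{\beta'}$, then $j\le CL$ and $1<\bar q_j(\beta')\le4^{(\beta-\beta')j-\beta(j-\bar J_\beta)}$. Hence $\bar J_{\beta'}-\bar J_\beta\le1+C(\beta-\beta')L$. With $B=A_{\beta'}\setminus A_\beta$, we obtain from (9)
$$\sup_x\sum_{I\in B}|\Psi_I(x)|\le C+C(\beta-\beta')L .$$
This proves the right side of (7). By the left side, the supremum is also at most $C(1+v)$.

Arcs in $B$ have level at least $j_0$, so $\int|\Psi_I|\,d\mu\le C\omega_\varepsilon$. The Cauchy–Schwarz inequality now yields
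$$\Big\|\sum_Bt_I\Psi_I\Big\|^2\le C(1+v)\sum_Bt_I^2\int|\Psi_I|\,d\mu\le C\omega_\varepsilon(1+v)\sum_Bt_I^2,$$
which is (8). □

For $v>0$, let $\Gamma(t)=\log\mathbf Ee^{t(\|Z\|^2-v)}$ and $\mathcal E(y)=\sup_{t\ge0}\{tyv-\Gamma(t)\}$. Then $\mathcal E=\mathcal E(1)$.

**Lemma 4.** (a) *$\mathcal E\ge v/(\gamma_*\lambda)$. If $K$ has rank at most $N$, then $\mathcal E\le N/\gamma_*$.*

(b) *$\min(y,y^2)\,\mathcal E\le\mathcal E(y)$ for $y>0$, and $\mathcal E(y)\le y^2\mathcal E$ for $y\ge1$.*

(c) *The partial sums $Z'$ of $Z$, taken in any fixed order, satisfy $\mathbf P(\max\|Z'\|^2\ge(1+y)v)\le e^{-\mathcal E(y)}$.*

*Proof.* We have $\Gamma(t)=\sum_i\varphi(2t\lambda_i)$, where $\lambda_i$ are the eigenvalues of $K$ and
$$\varphi(x)=-\tfrac12\log(1-x)-\tfrac x2=\sum_{k\ge2}\frac{x^k}{2k}.$$
By convexity, $N\varphi(2tv/N)\le\Gamma(t)\le(v/\lambda)\varphi(2t\lambda)$, the left inequality under the rank condition. Since $\sup_x(x/2-\varphi(x))=1/\gamma_*$, this gives (a). Part (b) follows from $\Gamma\ge0$ and from $\Gamma(st)\le s^2\Gamma(t)$ for $s\le1$. Part (c) is Doob's inequality for the submartingale $e^{t\|Z'\|^2}$. □

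For the lower bounds, let $\mathbf P_0$ be the joint law of parameter and data under $\pi_\beta$, and let $\bar f$ be the Bayes estimator. Let $\mathbf P_1$ be the law obtained by adding an independent vector $\theta'\in\frac12\Theta_{\beta'}$, orthogonal to the wavelets involved in $\pi_\beta$. Denote the resulting change of $f$ by $\varepsilon u$.

**Lemma 5.** *Suppose that the maximal risk of $\hat f$ exceeds the minimax risk by at most $\varepsilon^2\Delta$ on both $\Theta_\beta$ and $\Theta_{\beta'}$. Then $G=(\hat f-\bar f)/\varepsilon$ satisfies*
$$\mathbf E_0\|G\|^2\le\Delta+C,\qquad\mathbf E_1\|G-u\|^2\le v+\Delta+C .$$

*Proof.* Given the data and $u$, the function $f-\varepsilon u-\bar f$ has mean zero. So the average risk under $\mathbf P_1$ is the Bayes risk of $\pi_\beta$ plus $\varepsilon^2\mathbf E_1\|G-u\|^2$. The same holds under $\mathbf P_0$ with $u=0$. Now use Lemmas 1 and 2, which give $R_\varepsilon(\beta)\le\varepsilon^2(\Lambda(\beta)+C)$, the same bound for $\beta'$, and $\Lambda(\beta')-\Lambda(\beta)\le v+C$. □

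## 4 Proof of the main results

**Proof of Theorem 1.** The risk of $\hat f_\beta$ is $\varepsilon^2V(\beta)$ plus the squared bias, so Lemma 1 gives the upper bound. Lemma 2 gives the lower bound. □

In the proof of Theorem 2, constants may also depend on $\delta$. Since $\omega(r)\ge r$, a small $\omega_0$ forces $\varepsilon$ to be small.

**Proof of Theorem 2, upper bound.** Take
$$M=\lfloor\min(\kappa L,\ e^{1/(\delta\omega_\varepsilon)})\rfloor,\qquad h=L/M,$$
where $\kappa$ is a small constant. Then $h\le C+2Le^{-1/(\delta\omega_\varepsilon)}$. Attach the indices $ik$ to all objects associated with the pair $(\beta_i,\beta_k)$. Lemmas 3 and 4 give, for $i<k$,
$$c_1h(k-i)\le v_{ik}\le C_1h(k-i),\qquad\lambda_{ik}\le C_1\omega_\varepsilon v_{ik},\qquad\mathcal E_{ik}\ge c_1/\omega_\varepsilon,\tag{10}$$
with $c_1,C_1$ independent of $\delta$ and $\kappa$.

Let $\theta\in\Theta_\beta$, and let $n$ be the least index with $\beta_n\le\beta$. Then $\theta\in\Theta_{\beta_n}$ and $V(\beta_n)\le\Lambda(\beta)+Ch$. It suffices to prove
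$$\varepsilon^{-2}\mathbf E_\theta\|\hat f-f\|^2\le V(\beta_n)+Ch+C\,\Pi_\varepsilon(1-\delta).\tag{11}$$

*Step 1: active intervals.* We claim that for $i<k$,
$$\|Y_k-Y_i\|^2\le\tau_1T_iv_{ik},\qquad\tau_1=\tau(1+C_2D^{-1/2}),\tag{12}$$
where $C_2$ depends only on $c_1,C_1$.

Put $l_0=i$ and $l_{\nu+1}=l_\nu+d(l_\nu)$, stopping at the first $\nu$ with $k-l_\nu\le Dd(l_\nu)$. The steps $d(l_0),\dots,d(l_{\nu-1})$ at least double each time, and all are less than $(k-i)/D$. Each interval $[l_s,l_{s+1}]$, $s<\nu$, is active at $i$, because $l_s-i<d(l_s)$. So is $[l_\nu,k]$: if $\nu\ge1$, then $l_\nu-i<2d(l_{\nu-1})<k-l_\nu$. By the triangle inequality and (10),
$$\|Y_k-Y_i\|\le\sqrt{\tau T_i}\,\Big(\sqrt{v_{ik}}+\sum_{s<\nu}\sqrt{C_1h\,d(l_s)}\Big).$$
Summing the geometric series gives (12).

Counting separately for each value of $d(l)$, we also have, for every $i$,
$$\#\{l\in[0,M]:\ |l-i|\le Dd(l)\}\le CD\log M.\tag{13}$$

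Now set $\tau=2-\delta/8$. Choose $\eta$ small and $p,D$ large, so that
$$(1+\eta)\tau_1\frac p{p-1}\le2-2\eta,\qquad(\sqrt\tau-\eta)^2\ge(1+\eta)(2-\delta/4).\tag{14}$$
By Lemma 1(b) and (10), we can take $\kappa$ so small that
$$\|\mathbf E_\theta(Y_r-Y_l)\|\le\eta\sqrt{v_{lr}}\qquad\text{for }n\le l<r.\tag{15}$$
The constant $\omega_0$ is chosen last.

*Step 2: Stein's identity.* Put $T_M=0$, and let $n'$ be the first index $i\ge n$ with $T_i\le1$. Write $y_i=Y_{i+1}-Y_i$ and
$$H_1=\sum_{i<n}a_iy_i,\qquad H_2=\sum_{n\le i<n'}(1-a_i)y_i,\qquad w=\sum_{i<n}a_iv_{i,i+1}.$$
Then $\hat f/\varepsilon=Y_n-H$, where $H=H_1-H_2$.

The sequence $a_i$ is nondecreasing. Split $\{0,\dots,M-1\}$ into maximal runs $[i_m,i_{m+1})$ on which it takes a constant value $\alpha_m$, $m\ge1$, and put $\alpha_0=0$. At the start of a run, $T_{i_m}\le\alpha_m^{-1/p}$, with equality if $\alpha_m<1$. Summation by parts gives
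$$H_1=\sum_{i_m<n}(\alpha_m-\alpha_{m-1})(Y_n-Y_{i_m}),\qquad w=\sum_{i_m<n}(\alpha_m-\alpha_{m-1})v_{i_mn}.$$
By (12) and the Cauchy–Schwarz inequality,
$$\|H_1\|^2\le\tau_1w\sum_m(\alpha_m-\alpha_{m-1})\alpha_m^{-1/p}\le\tau_1\frac p{p-1}\,w.\tag{16}$$
Likewise, $H_2$ is a convex combination of the $Y_k-Y_n$ with $n\le k\le n'$, so
$$\|H_2\|^2\le\tau_1T_nv_{nn'}.\tag{17}$$

Let $Z_n=\sum_{I\in A_{\beta_n}}\xi_I\Psi_I$. The $a_i$ are bounded Lipschitz functions of the data. Gaussian integration by parts therefore gives
$$\mathbf E_\theta\langle Z_n,H\rangle=\mathbf E_\theta(w+F),\qquad F=\sum_{I\in A_{\beta_n}}\sum_{i<M}\frac{\partial a_i}{\partial\xi_I}\langle\Psi_I,y_i\rangle .$$

We bound $F$ almost everywhere, using that Lipschitz functions have equal gradients almost everywhere on the set where they coincide. A run with $\alpha_m=1$ contributes nothing. For a run with $\alpha_m<1$, let $[l_m,r_m]$ attain $T_{i_m}$, and put $S_m=Y_{r_m}-Y_{l_m}$. This interval remains active at all $i\in[i_m,l_m]$. Hence $l_m$ belongs to the run, and the $l_m$ are distinct.

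On this run $a_i=(\|S_m\|^2/\tau v_{l_mr_m})^{-p}$. It contributes to $F$ only if $l_m<n$. In that case, with $r_m'=\min(r_m,n)$, its contribution is
$$-2p\,\alpha_m\frac{\langle S_m,\ K_{l_mr_m'}(Y_{i_{m+1}}-Y_{i_m})\rangle}{\|S_m\|^2}.$$
We have $\|S_m\|^2\ge\tau T_{i_m}v_{l_mr_m'}$. By (10) and (12), the contribution is at most
$$C\omega_\varepsilon\alpha_m\big(v_{l_mr_m'}\,v_{i_mi_{m+1}}\big)^{1/2}$$
in absolute value.

All these runs end by $n'$, so $\sum\alpha_mv_{i_mi_{m+1}}\le w+v_{nn'}$. By (13), each index $i$ lies in at most $C\log M$ of the intervals $[l_m,r_m')$, and for each of them $\alpha_m\le a_i$. Hence $\sum\alpha_mv_{l_mr_m'}\le Cw\log M$. Since $\log M\le1/(\delta\omega_\varepsilon)$, for small $\omega_0$ we get
$$|F|\le C\omega_\varepsilon\sqrt{\log M}\,(w+v_{nn'})\le\eta\,(w+v_{nn'}).\tag{18}$$

Write $(\hat f-f)/\varepsilon=Z_n-H-b$, where $b$ is deterministic and $\|b\|\le C$ by Lemma 1(b). Then
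$$\varepsilon^{-2}\mathbf E_\theta\|\hat f-f\|^2=V(\beta_n)-2\mathbf E_\theta(w+F)+\mathbf E_\theta\|H+b\|^2 .$$
Use $\|H+b\|^2\le(1+\eta)\|H_1\|^2+C\|H_2\|^2+C$. By (14) and (16)–(18), the total coefficient of $w$ is nonpositive. We are left with
$$\varepsilon^{-2}\mathbf E_\theta\|\hat f-f\|^2\le V(\beta_n)+C+C\,\mathbf E_\theta(1+T_n)v_{nn'}.\tag{19}$$

*Step 3: overfitting.* Fix $i\ge n$. By (13), the intervals active at $i$ have at most $C\log M$ left endpoints $l$. For each $l$, divide the right endpoints into at most $C\log M$ groups, within which $v_{lr}$ varies by a factor of at most $1+\eta$.

Suppose that $\|Y_r-Y_l\|^2>y\tau v_{lr}$, with $y\ge1$, for some $r$ in a group whose largest element is $r^*$. By (14) and (15), the noise then satisfies
$$\max_{r\le r^*}\|Z_{lr}\|^2\ge y(2-\delta/4)v_{lr^*}.$$
By Lemma 4 and (10), this has probability at most $e^{-cy/\omega_\varepsilon}$. For $y=1$ it also has probability at most $e^{-(1-\delta/2)\mathcal E_{lr^*}}$. In particular,
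$$\mathbf P_\theta(T_i>y)\le C(\log M)^2e^{-cy/\omega_\varepsilon},\qquad y\ge1.\tag{20}$$

Say that $[l,r]$ *fails* if $\|Y_r-Y_l\|^2>\tau v_{lr}$. For an integer $s\ge0$, the probability that some interval active at $i$ and longer than $s$ fails is at most
$$C(\log M)^2\max_{r-l>s}e^{-(1-\delta/2)\mathcal E_{lr}}\le C(\log M)^2\,\frac{e^{-c/\omega_\varepsilon}\,\Pi_\varepsilon(1-\delta)}{h(s+1)}.\tag{21}$$

Let $m_0=\lceil2\log_2M\rceil$. If $n'>n+2sm_0$, an active interval fails at each of the points $i=n+2s\nu$, $0\le\nu<m_0$. Intervals of length at most $s$ that are active at $i$ lie in $[i,i+2s]$. Their failures at different points are therefore independent, and by (20) each has probability at most $1/2$ when $\omega_0$ is small. For $s=0$ there are no such intervals.

It follows that $\mathbf P_\theta(n'>n+2sm_0)$ is at most $M^{-2}$ plus $m_0$ times the right side of (21). Summing over $s<M$,
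$$\mathbf E_\theta v_{nn'}\le Chm_0\sum_{s<M}\mathbf P_\theta(n'>n+2sm_0)\le Ch+C(\log M)^5e^{-c/\omega_\varepsilon}\Pi_\varepsilon(1-\delta).$$
The factor $(\log M)^5e^{-c/\omega_\varepsilon}$ is bounded, because $\log M\le1/(\delta\omega_\varepsilon)$. For the same reason, (20) gives $\mathbf E_\theta T_n\mathbf 1\{T_n>y_0\}\le C/M$ for a large constant $y_0$. As $v_{nn'}\le ChM$,
$$\mathbf E_\theta T_nv_{nn'}\le y_0\mathbf E_\theta v_{nn'}+Ch .$$
Substitution in (19) proves (11). □

**Proof of Theorem 2, lower bound.** Fix $\beta'<\beta$, an estimator as in Lemma 5, and $\eta=\delta/10$. We must show that
$$\Delta+C\ge c\,v\,e^{-(1+\delta)\mathcal E}.$$
This is immediate if $v$ is bounded, if $\mathcal E>\log v$, or if the term $\Delta+C$ of Lemma 5 exceeds $\eta v/4$. We exclude these cases. In particular $\lambda\ge cv/\log v$ by Lemma 4(a).

Let $B=A_{\beta'}\setminus A_\beta$, and let $Q$ be the Gram matrix of $(\Psi_I)_{I\in B}$ in $L_2(\mu)$. Its nonzero eigenvalues are those of $K$. Choose $t\in(0,1/(2\lambda))$ with $\Gamma'(t)=(1+2\eta)v$. Let $\zeta$ be a centred Gaussian vector with covariance $\Sigma=(1-2tQ)^{-1}-1$, and put $u=\sum_B\zeta_I\Psi_I$. Then $\mathbf E\|u\|^2=(1+2\eta)v\le2v$.

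The event $(1+\eta)v\le\|u\|^2\le(1+3\eta)v$ has probability at least a constant $c>0$. To see this, write $\|u\|^2=\sum\sigma_i\chi_i^2$ with independent standard Gaussian $\chi_i$. At most $64/\eta^2$ of the weights exceed $\eta^2v/32$, and with probability bounded below all the corresponding variables satisfy $|\chi_i^2-1|\le\eta/4$. Independently, by Chebyshev's inequality, the rest of the sum is within $\eta v/2$ of its mean with probability at least $1/2$.

The eigenvalues of $\Sigma$ are $s_i=2t\lambda_i/(1-2t\lambda_i)$. The ratio $s_i/\lambda_i$ increases with $\lambda_i$, and $\sum\lambda_is_i\le2v$. Hence $\Sigma\le2v\lambda^{-2}Q$. Since $Q_{II}\le C$, Lemma 1(a) gives
$$\mathbf E\sum_{I\in B}|I|^{-2\beta'}\varepsilon^2\zeta_I^2\le Cv/\lambda^2\le C(\log v)^2/v .$$
Thus, for large $v$, there is an event $\Omega$ of probability at least $c$ on which $\|u\|^2$ lies in the above range and $\varepsilon\zeta$ defines an element of $\frac12\Theta_{\beta'}$. Let $\mathbf P_1$ correspond to this perturbation conditioned on $\Omega$.

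Lemma 5 gives $\mathbf E_1\|G-u\|^2\le(1+\eta/4)v$. By Markov's inequality, $\|G-u\|^2\le(1+\eta/2)v$ with probability at least $\eta/5$. On that event
$$\|G\|\ge\big(\sqrt{1+\eta}-\sqrt{1+\eta/2}\big)\sqrt v\ge\eta\sqrt v/5 .$$

Put $Y=\varepsilon^{-1}\sum_BX_I\Psi_I$. Under $\mathbf P_1$ and given $u$, the variable $\|Y\|^2$ has mean at most $(2+3\eta)v$. Its variance is at most $C\lambda v\le C\omega_\varepsilon v^2$. So for small $\omega_0$ the event
$$E=\{\|G\|\ge\eta\sqrt v/5,\ \ \|Y\|^2\le(2+4\eta)v\}$$
has $\mathbf P_1(E)\ge\eta/10$.

Without the conditioning on $\Omega$, the likelihood ratio of the data with respect to $\mathbf P_0$ is $\det(1-2tQ)^{1/2}e^{t\|Y\|^2}$. Conditioning increases it by at most a constant factor. Hence on $E$, by Lemma 4(b),
$$\frac{d\mathbf P_1}{d\mathbf P_0}\le Ce^{t(\|Y\|^2-v)-\Gamma(t)}\le Ce^{\mathcal E(1+4\eta)}\le Ce^{(1+\delta)\mathcal E}.$$
Therefore $\mathbf P_0(E)\ge ce^{-(1+\delta)\mathcal E}$, and Lemma 5 yields
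$$\Delta+C\ge\mathbf E_0\|G\|^2\ge c\,v\,e^{-(1+\delta)\mathcal E}.\qquad\square$$

**Proof of Theorem 3.** Lemmas 3 and 4 give $\Pi_\varepsilon(1/2)\le1+CLe^{-c/\omega_\varepsilon}$. If $\omega_\varepsilon\le\omega_0$, the upper bound is thus Theorem 2 with $\delta=1/2$. Otherwise the estimator $\hat f_{\beta_-}$, whose risk is at most $C\varepsilon^2L$, suffices.

For the lower bound, use Lemma 5 with $\beta=\beta_+$ and $\beta'=\beta_-$. We may assume that $\varepsilon$ is small and $\Delta\le L$. Let $x_0$ be the centre of an arc of length $\varepsilon^{1/\beta_-}$ and mass $m=\omega(\varepsilon^{1/\beta_-})$. Put $b=(1/\beta_++1/\beta_-)/2$ and
$$u(x)=\frac z{\sqrt\ell}\sum_k\frac{\cos2\pi k(x-x_0)}k,\qquad\ell=\sum_k\frac1k\asymp L,$$
where both sums run over $2\varepsilon^{-1/\beta_+}<k\le\varepsilon^{-b}$. These frequencies exceed all those involved in $\pi_{\beta_+}$, and the corresponding vector $\theta'$ has $\ell_2$-norm $z\varepsilon$.

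On the chosen arc $u\ge z\sqrt\ell/2$. We can therefore take $z^2=C_3/m$, with $C_3$ so large that $\|u\|^2\ge4(v+L+C)$. If $z^2>L$, there is nothing to prove. Otherwise $\sum|k|^{2\beta_-}\theta_k'^2\le C\varepsilon^{2-2b\beta_-}$, which tends to zero, so $\theta'\in\frac12\Theta_{\beta_-}$.

The likelihood ratio has second moment $e^{z^2}$ under $\mathbf P_0$. By Lemma 5,
$$\|u\|\le\mathbf E_1\|G-u\|+\mathbf E_1\|G\|\le\tfrac12\|u\|+e^{z^2/2}(\Delta+C)^{1/2}.$$
Hence $\Delta+C\ge Le^{-C_3/m}$. □

**Concluding Remarks.** The contrast between the interval and the point is caused by concentration of the weight alone. Its dimension enters the minimax constant, but exact adaptation requires only the absence of atoms. We have not found the exact price at the critical value $\gamma=\gamma_*$, nor more than its order for a measure with atoms. We also do not know whether the last term of (3) can always be removed. All results are for the white noise model, and carrying them over to samples of section radii in the Wicksell problem remains to be done.

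## References

Bickel, P. J. (1983). Minimax estimation of the mean of a normal distribution subject to doing well at a point. In *Recent Advances in Statistics*, pp. 511–528. Academic Press.

Birman, M. Sh. and M. Z. Solomyak (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Math. USSR-Sb. 2*, 295–317.

Brown, L. D. and M. G. Low (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist. 24*, 2524–2535.

Cai, T. T. and M. G. Low (2005). Nonparametric estimation over shrinking neighborhoods: superefficiency and adaptation. *Ann. Statist. 33*, 184–213.

Cavalier, L., G. Golubev, D. Picard, and A. B. Tsybakov (2002). Oracle inequalities for inverse problems. *Ann. Statist. 30*, 843–874.

Donoho, D. L. (1995). Nonlinear solution of linear inverse problems by wavelet–vaguelette decomposition. *Appl. Comput. Harmon. Anal. 2*, 101–126.

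Enikeeva, F. (2004). Adaptive minimax estimation of a fractional derivative. Preprint.

Gill, R. D. and B. Y. Levit (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli 1*, 59–79.

Golubev, G. K. (2004). Risk hulls and estimation of linear functionals. *Problems Inform. Transmission 40*.

Golubev, G. and F. Enikeeva (2001). On the minimax estimation problem of a fractional derivative. *Theory Probab. Appl. 46*, 619–635.

Golubev, G. and B. Levit (1998). Asymptotically efficient estimation in the Wicksell problem. *Ann. Statist. 26*, 2407–2419.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl. 35*, 454–466.

Mallows, C. L. (1973). Some comments on $C_p$. *Technometrics 15*, 661–675.

Meyer, Y. (1992). *Wavelets and Operators*. Cambridge Univ. Press.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist. 9*, 1135–1151.

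Tsybakov, A. B. (1998). Pointwise and sup-norm sharp adaptive estimation of functions on the Sobolev classes. *Ann. Statist. 26*, 2420–2469.
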